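\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\title{A direct proof of the equivalence theorem\\ in joint sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint sparse recovery asks for the solution of $AX=B$ with the fewest nonzero rows. A theorem of Wang and Peng says that if $l_{2,0}$-minimization recovers every $k$-sparse matrix, then so does $l_{2,p}$-minimization for all small $p>0$. We prove this in a few lines, with an explicit range of $p$, from the fact that $t^p$ has slope at most $p$ on $[1,\infty)$. No null space property, compactness argument or reduction to one measurement vector is used. The same inequality gives the equivalence for each individual system, with no assumption on $A$. Finally, we show by a $2\times3$ example that the formula for the threshold in Wang and Peng's preprint is false, and we correct it.
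\end{abstract}

\noindent\textbf{keywords:} joint sparse recovery, multiple measurement vectors, $l_{2,p}$-minimization, best $k$-term approximation

\section{INTRODUCTION}

Let $A\in\mathbb R^{m\times n}$. The single measurement vector (SMV) problem is to find a solution of $Ax=b$ with as few nonzero entries as possible. This is NP-hard \cite{Nat}, and a common substitute is to minimize $\sum_i|x_i|^p$ for some $0<p\le1$.

In the multiple measurement vector (MMV) problem, the data form a matrix $B\in\mathbb R^{m\times r}$ and the unknown is a matrix $X\in\mathbb R^{n\times r}$ with rows $X_1,\dots,X_n$. With $\|X\|_{2,0}$ denoting the number of nonzero rows, $l_{2,0}$-minimization is
\begin{equation}\label{P0}
\min_X\ \|X\|_{2,0}\quad\text{s.t.}\quad AX=B,
\end{equation}
and $l_{2,p}$-minimization is
\begin{equation}\label{Pp}
\min_X\ \|X\|_{2,p}^p=\sum_{i=1}^n\|X_i\|_2^p\quad\text{s.t.}\quad AX=B.
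\end{equation}
A matrix $X$ is \emph{$k$-sparse} if $\|X\|_{2,0}\le k$. It is \emph{recovered} by one of these problems if it is the unique minimizer for $B=AX$.

One can compare the two problems for all $k$-sparse matrices at once, or for one given system. The first comparison does not contain the second.

\begin{example}\label{ex1}
Let
\[
A=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.
\]
Only the first two columns of $A$ lie in the plane spanned by the columns of $B$. Hence \eqref{P0} has a unique minimizer, and it has two nonzero rows. But $(1,1,0,0)^T$ and $(0,0,-1,1)^T$ have the same image under $A$, so no method recovers all $2$-sparse matrices.
\end{example}

\subsection{Related Work}

For $r=1$, recovery of all $k$-sparse vectors is usually deduced from the null space property of Gribonval and Nielsen \cite{GN}. Malioutov, \c{C}etin and Willsky \cite{MCW} verify this property for small $p$ by bounding a ratio of ordered entries over all null vectors and then counting entries. Chartrand \cite{Cha}, Foucart and Lai \cite{FL} and Sun \cite{Sun} use restricted isometry estimates; of these, Sun needs only that any $2k$ columns be independent. Chen and Gu \cite{CG} use the continuity of the null space constant in $p$. Lai and Liu \cite{LL} show that the SMV and MMV null space properties are equivalent, which carries these results over to $r>1$.

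For one given system with $r=1$, Peng, Yue and Li \cite{PYL} prove the equivalence through the extreme points of a polytope; see also Fung and Mangasarian \cite{FM}. This polyhedral structure is special to $r=1$.

Wang and Peng \cite{WP} treat all $r$. Their equivalence theorem (Theorem 3 there) rests on \cite{LL} and on the monotonicity and continuity of a matrix null space constant. They use a separate block decomposition to derive a formula for the threshold (Theorems 4 and 5 there). Their abstract announces the equivalence for every system with a unique sparsest solution, while their proof assumes that all $k$-sparse matrices are recovered by \eqref{P0}. Our comments concern the arXiv text \cite{WP} and not the later journal version.

\subsection{Main Contribution}

(I). We prove the equivalence theorem of \cite{WP} with an explicit threshold that does not depend on $B$ or $r$ (Theorem \ref{uniform}). We also prove it for every individual system, as announced in the abstract of \cite{WP} (Theorem \ref{single}). Both follow from Lemma \ref{key}, which compares a sparse solution with the $k$ longest rows of a competitor.

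(II). The same argument gives a logarithmic threshold (Theorem \ref{log}). The threshold printed in \cite{WP} cannot be proved, because it is false (Example \ref{ex2}). It becomes true when one eigenvalue is replaced by a restricted eigenvalue (Proposition \ref{repair}).

The shortest earlier route to the uniform equivalence that we know is \cite{MCW} followed by \cite{LL}. It needs the null space criterion, the finiteness of a constant defined by optimizing over the kernel, the count, and the passage to $r>1$. Our proof needs one eigenvalue bound and one slope bound. The count of \cite{MCW} is itself short and can be adapted to matrices, as we do in Proposition \ref{repair}, so against it the saving is in ingredients more than in lines. However, it does not apply to systems such as Example \ref{ex1}, whereas Lemma \ref{key} replaces both the null space argument and the polytope argument.

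The two ingredients are familiar. Bounding an error by the tail of a best $k$-term approximation is standard \cite{CDD}, and bounding a concave penalty by its tangent underlies reweighted $l_1$-minimization \cite{CWB,FL}. We have not seen them combined in this way.

Section 2 proves (I) and is complete in itself. Section 3 proves (II), and Section 4 concludes.

\subsection{Notation}

Throughout, $k\ge1$. The support of a matrix is the set of indices of its nonzero rows. For an index set $S$, the matrix $X_S$ agrees with $X$ on the rows in $S$ and is zero elsewhere. For the measurement matrix only, $A_S$ denotes the submatrix of columns in $S$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|A\|$ for the operator norm, so that $\|A\|^2$ is the largest eigenvalue of $A^TA$. Let
\[
\mu=\min_{1\le|U|\le2k}\lambda_{\min}(A_U^TA_U),\qquad
\kappa=\|A\|^2/\mu\ \ge 1\quad(\text{when }\mu>0).
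\]
Working column by column, we have
\begin{equation}\label{eig}
\|AW\|_F\le\|A\|\,\|W\|_F\ \text{ for all }W,\qquad
\|AW\|_F\ge\sqrt\mu\,\|W\|_F\ \text{ for $2k$-sparse }W.
\end{equation}
Given $Y$, choose a set $T$ indexing its $k$ longest rows, breaking ties arbitrarily. We call $H=Y_T$ the \emph{head} of $Y$ and $E=Y-H$ its \emph{tail}.

\section{EQUIVALENCE OF $l_{2,p}$-MINIMIZATION\\ AND $l_{2,0}$-MINIMIZATION}

We begin with an inequality that does not involve $A$. It says that for small $p$ the tail of a competitor costs more than its head can save.

\begin{lemma}\label{key}
Let $X$ be $k$-sparse, and let $Y$ have more than $k$ nonzero rows, with head $H$ and tail $E$. Suppose that $C\ge1$ and
\[
\min\{\|X-H\|_F,\ \|X\|_F\}\le C\|E\|_F .
\]
Then $\|X\|_{2,p}^p<\|Y\|_{2,p}^p$ for $0<p<1/(C\sqrt k)$.
\end{lemma}

\begin{proof}
Scale $X$ and $Y$ together so that the longest row of $E$ has norm $1$, and put $\sigma=\|E\|_{2,p}^p$. Then $1\le\|E\|_F\le\|E\|_F^2\le\sigma$. Let
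\[
w_i=\max\{\|H_i\|_2,\,1\},\qquad d_i=\max\{\|X_i\|_2-\|H_i\|_2,\,0\}.
\]
Since $d_i\le\|X_i-H_i\|_2$ and $d_i\le\|X_i\|_2$, we have $\|d\|_2\le C\sigma$. The slope of $t^p$ on $[1,\infty)$ is at most $p$, so
\begin{equation}\label{slope}
\|X_i\|_2^p\le(w_i+d_i)^p\le w_i^p+p\,d_i .
\end{equation}
Sum this over $k$ indices containing the support of $X$. The $k$ largest $w_i$ are the norms of the nonzero rows of $H$, so the Cauchy--Schwarz inequality gives
\[
\|X\|_{2,p}^p\le\|H\|_{2,p}^p+p\sqrt k\,C\sigma<\|H\|_{2,p}^p+\sigma=\|Y\|_{2,p}^p.\qedhere
\]
\end{proof}

The main theorem follows at once. It contains Theorem 3 of \cite{WP}.

\begin{theorem}\label{uniform}
Suppose that $l_{2,0}$-minimization recovers every $k$-sparse matrix in $\mathbb R^{n\times r}$. Then $\mu>0$, and $l_{2,p}$-minimization recovers every such matrix whenever
\[
0<p<\frac1{\sqrt{k\kappa}}.
\]
\end{theorem}

\begin{proof}
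By hypothesis, distinct $k$-sparse matrices have distinct images under $A$. Every $2k$-sparse matrix is a difference of two $k$-sparse ones, so $\mu>0$.

Let $X$ be $k$-sparse and let $Y\ne X$ satisfy $AY=AX$. Then $Y$ has more than $k$ nonzero rows. Its head and tail satisfy $A(X-H)=AE$, and $X-H$ is $2k$-sparse. Thus \eqref{eig} gives $\|X-H\|_F\le\sqrt\kappa\,\|E\|_F$. Apply Lemma \ref{key} with $C=\sqrt\kappa$.
\end{proof}

The second term in the minimum in Lemma \ref{key} lets us drop all assumptions on $A$.

\begin{theorem}\label{single}
For every solvable system $AX=B$ there is $p(A,B)>0$ such that, for $0<p<p(A,B)$, problem \eqref{Pp} has a minimizer and each of its minimizers solves \eqref{P0}. In particular, a matrix recovered by \eqref{P0} is recovered by \eqref{Pp} for these $p$.
\end{theorem}

\begin{proof}
We may assume $B\ne0$. Fix a sparsest solution $X^*$ and let $k=\|X^*\|_{2,0}$. For $|T|=k$, let $\delta_T$ be the Frobenius distance from $B$ to the subspace $\{AW: W\text{ supported in }T\}$.

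If $\delta_T=0$, some solution $X$ is supported in $T$, and the columns of $A_T$ are independent. Indeed, a null vector $z$ supported in $T$ with $z_j\ne0$ would give the solution $X-zX_j/z_j$, which has fewer than $k$ nonzero rows. In particular, there are finitely many sparsest solutions. Define
\[
C_T=\begin{cases}
\|A\|\big/\sqrt{\lambda_{\min}(A_T^TA_T)},&\delta_T=0,\\[2pt]
\|A\|\,\|X^*\|_F\big/\delta_T,&\delta_T>0,
\end{cases}
\qquad C=\max_{|T|=k}C_T\ge1,\qquad p(A,B)=\frac1{C\sqrt k}.
\]

Let $Y$ be a solution with more than $k$ nonzero rows, with head $H=Y_T$ and tail $E$. Then $\|B-AH\|_F\le\|A\|\,\|E\|_F$. If $\delta_T=0$, this gives $\|X-H\|_F\le C_T\|E\|_F$ for the solution $X$ supported in $T$. If $\delta_T>0$, it gives $\delta_T\le\|A\|\,\|E\|_F$, and so $\|X^*\|_F\le C_T\|E\|_F$.

In both cases Lemma \ref{key} provides a sparsest solution with a strictly smaller objective than $Y$. Hence the minimum in \eqref{Pp} is attained, and only within the finite set of sparsest solutions.
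\end{proof}

\section{AN ANALYTIC EXPRESSION FOR THE THRESHOLD}

Theorem \ref{uniform} already gives an explicit range of $p$. If we do not linearize in \eqref{slope}, the dependence on $\kappa$ becomes logarithmic.

\begin{theorem}\label{log}
Under the hypothesis of Theorem \ref{uniform}, $l_{2,p}$-minimization recovers every $k$-sparse matrix whenever
\[
0<p<\frac{\ln(k+1)-\ln k}{\ln\bigl(1+\sqrt{\kappa/k}\bigr)} .
\]
\end{theorem}

\begin{proof}
Put $\beta=\sqrt{\kappa/k}$ and $g(s)=(1+s)^p-1$. The assumption says that $kg(\beta)<1$. It forces $p<1$, because $\beta\ge1/k$. Thus $g$ is increasing and concave, with $g(0)=0$.

Take $X$ and $Y$ as in the proof of Theorem \ref{uniform}, and keep the scaling and notation from the proof of Lemma \ref{key}. Then $\sigma\ge1$ and $\|d\|_2\le\sqrt\kappa\,\sigma$, so the mean of any $k$ of the $d_i$ is at most $\beta\sigma$. Since $w_i\ge1$, concavity gives $(w_i+d_i)^p\le w_i^p+g(d_i)$. Summing as before and using Jensen's inequality, we obtain
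\[
\|X\|_{2,p}^p-\|H\|_{2,p}^p\le k\,g(\beta\sigma)\le k\sigma\,g(\beta)<\sigma=\|Y\|_{2,p}^p-\|H\|_{2,p}^p.\qedhere
\]
\end{proof}

We now turn to the expression in \cite{WP}. Let $m<n$, and let $\lambda$ be the ratio of the largest to the smallest \emph{nonzero} eigenvalue of $A^TA$. Under the hypothesis of Theorem \ref{uniform} and for $0<p\le1$, Theorem 4 of \cite{WP} asserts that
\begin{equation}\label{WP4}
\|Z_S\|_{2,p}^p\le\frac{k}{k+1}
\left(\frac{\sqrt2+1}{2}\cdot\frac{(\lambda-1)(n-2-k+\sqrt k)+1}{2k}\right)^{p}\|Z_{S^c}\|_{2,p}^p
\end{equation}
whenever $AZ=0$ and $|S|\le k$. For $A$ of full row rank, Theorem 5 of \cite{WP} asserts that a $k$-sparse solution of $AX=B$ is recovered by \eqref{Pp} when
\begin{equation}\label{WP5}
p<p^*=\max\Bigl\{f(S^*),\ f\bigl(\lfloor\tfrac m2\rfloor\bigr),\ f\bigl(\lfloor\tfrac{n-1}2\rfloor\bigr)\Bigr\},
\end{equation}
where $S^*=\|A^T(AA^T)^{-1}B\|_{2,0}$ and
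\[
f(x)=\frac{\ln(1+1/x)}{\ln R},\qquad R=\frac{\sqrt2+1}{4}\bigl((\lambda-1)(n-2)+1\bigr).
\]
Both assertions need a correction. Since \eqref{WP4} concerns null vectors, we prove the corrected form by the counting idea of \cite{MCW}, with an explicit constant.

\begin{proposition}\label{repair}
Both assertions are true when $\lambda$ is replaced by $\kappa$.
\end{proposition}

\begin{proof}
Let $AZ=0$ with $Z\ne0$. By \eqref{eig}, $Z$ has more than $2k$ nonzero rows. Let $z_1\ge\dots\ge z_n$ be its row norms, scaled so that $z_{2k+1}=1$. Let $U$ index the $2k$ longest rows, and put $\theta=\|Z_U\|_F^2/\|Z\|_F^2$. Then
\[
\mu\|Z_U\|_F^2\le\|AZ_U\|_F^2=\|A(Z_U-\theta Z)\|_F^2\le\|A\|^2(1-\theta)\|Z_U\|_F^2 .
\]
Hence $\|Z_U\|_F^2\le(\kappa-1)\|Z_{U^c}\|_F^2\le kv$, where $v=(\kappa-1)(n-2k)/k$. As $z_{2k}\ge1$, it follows that $v\ge2$ and that the mean of $z_1^2,\dots,z_k^2$ is at most $v-1\le v^2/4$. For $|S|\le k$ we therefore have
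\begin{equation}\label{count}
\|Z_S\|_{2,p}^p\le k(v/2)^p,\qquad \|Z_{S^c}\|_{2,p}^p\ge k+1 .
\end{equation}
Since $n-2k\le n-2-k+\sqrt k$, this proves \eqref{WP4} with $\kappa$ in place of $\lambda$.

After the same replacement, $1\le v/2<R$. If $p<f(k)$, then \eqref{count} gives $\|Z_S\|_{2,p}^p<\|Z_{S^c}\|_{2,p}^p$. For $X$ supported in $S$, subadditivity of $t^p$ now yields
\[
\|X+Z\|_{2,p}^p\ge\|X\|_{2,p}^p-\|Z_S\|_{2,p}^p+\|Z_{S^c}\|_{2,p}^p>\|X\|_{2,p}^p .
\]
Finally, we may assume $X\neq0$ and lower $k$ to $\|X\|_{2,0}$, which does not increase $\kappa$. Then $k\le S^*$ because $X$ is a sparsest solution, and $2k\le m\le n-1$ because $\mu>0$. As $f$ is decreasing, $p^*\le f(k)$.
\end{proof}

Our last example shows that a correction is unavoidable.

\begin{example}\label{ex2}
Let $k=r=1$. For $a,b>0$ with $a^2+2b^2=9$, put
\[
A=\begin{pmatrix}a&b&b\\0&1&-1\end{pmatrix},\qquad
B=\begin{pmatrix}4\\0\end{pmatrix},\qquad
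X=\begin{pmatrix}4/a\\0\\0\end{pmatrix},\qquad
Y=\begin{pmatrix}0\\2/b\\2/b\end{pmatrix}.
\]
Then $AX=AY=B$. Any two columns of $A$ are independent, so \eqref{P0} recovers every $1$-sparse vector. We have $AA^T=\operatorname{diag}(9,2)$, hence $\lambda=9/2$ and $S^*=3$. Also $R=9(\sqrt2+1)/8$ lies between $1$ and $2^{3/2}$, so \eqref{WP5} gives $p^*=f(1)>2/3$.

Now take $a=1$ and $b=2$. Then
\[
\|X\|_{2,p}^p=4^p>2=\|Y\|_{2,p}^p\qquad\text{for all }p>1/2 .
\]
Thus Theorem 5 of \cite{WP} fails at $p=2/3$, and so does \eqref{WP4}, with $Z=X-Y$ and $S=\{1\}$. The error comes from Lemma 2(a) of \cite{WP}, which claims that $\mu$ is at least the smallest nonzero eigenvalue of $A^TA$. Here that eigenvalue is $2$, while $\mu\le\|Ae_1\|_2^2=1$.

More generally, fix any $p>0$ and let $a\to0$. Then $\|X\|_{2,p}^p\to\infty$ while $\|Y\|_{2,p}^p$ stays bounded, so recovery eventually fails. The dimensions, $k$, $B$, $S^*$ and the eigenvalues of $A^TA$ do not change with $a$. Therefore no positive threshold can depend on these data alone. Appending zero columns to $B$, $X$ and $Y$ gives the same conclusions for every $r$.
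\end{example}

\section{CONCLUSION}

The equivalence of $l_{2,p}$-minimization and $l_{2,0}$-minimization for small $p$ follows from summing the scalar inequality \eqref{slope}. This one step covers both the recovery of all $k$-sparse matrices and the case of an arbitrary single system, and it gives explicit thresholds in each. These thresholds involve all column submatrices of a given size, and we do not claim that they are optimal or cheap to evaluate. Example \ref{ex2} shows that the spectrum of $A^TA$ cannot take the place of this information.

\end{document}
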